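\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ssum}{\sideset{}{^*}\sum}

\title{\Large\bf Convergence of the GTH Iteration for the $RG$-Factorization of Infinite-State Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GTH algorithm cannot be started on a chain with infinitely many levels, because no level is the last. One can instead update all of its elimination equations at once, forming every pivot by the GTH rule, and repeat. Iterations of this kind go back to Grassmann and Jain. The GTH rule destroys monotonicity, on which the usual convergence proofs depend.

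We give a convergence theory for this iteration, in exact arithmetic and with $r<\infty$ phases per level. For an irreducible chain and any starting matrix, the error in the $G$-measure tends to zero in Ces\`aro mean if and only if the chain is recurrent. The averaging cannot be omitted in general. For a recurrent chain, however, a relative entropy never increases, and ordinary convergence holds as soon as it is finite.

For the repeating rows of a chain of $GI/G/1$ type we obtain geometric rates that do not deteriorate in heavy traffic. One rate covers bounded jumps with an irreducible phase process. The other covers blocks that are within a factor $K$ of a two-sided log-concave jump law with uniform phase changes. In that case, for nonpositive drift and the standard start, the entrywise relative error after $t$ sweeps is at most $Cr^2\gamma^t$, where $C$ and $\gamma<1$ depend only on $K$. As an application, we construct approximated censored matrices for the $GI/G/1$ type, a case left open by Bu and Zhao.
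\end{abstract}

\section{Introduction}

The algorithm of Grassmann, Taksar and Heyman~\cite{GTH} solves a finite Markov chain by removing its states one at a time, from the top down. Its distinctive rule concerns the pivot: the probability of leaving a state is obtained by adding the probabilities of the exits, and never by subtracting from one. Most queueing models have infinitely many levels, and then the elimination has nowhere to begin.

Bu and Zhao~\cite{BZ} recently examined this difficulty through censoring and the $RG$-factorization. The missing first step amounts to computing a censored chain, which is a best augmentation in the $\ell_1$ norm~\cite{ZL}. For the $M/G/1$ type they expanded the censored matrix in paths, cut off the expansion and renormalized it, obtaining what they call the RA-CM. Their expansion uses the skip-free property, and they left the $GI/G/1$ type open.

There is a natural way to avoid a first step altogether. The quantities that the elimination would produce satisfy a closed system of equations (Grassmann and Heyman~\cite{GH90}, Zhao~\cite{Zhao}; see \cite[Section~4]{BZ}), and this system can be iterated. Grassmann and Jain~\cite{GJ} introduced such iterations for the arithmetic $GI/G/1$ queue, and Grassmann and Heyman~\cite{GH93} studied computations for repeating block rows. A related simultaneous iteration is used by Chow and Patel~\cite{CP} to factor finite matrices.

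If the pivot is formed by subtraction, the iterates increase and convergence is immediate, but it can be as slow as $1/t$ at zero drift (Remark~\ref{rem:slow}). If the pivot is formed by the GTH rule, monotonicity is lost. We know of no earlier convergence proof for the simultaneous iteration with this rule, even for scalar random walks with bounded jumps.

The closest results concern the $M/G/1$ type. There, fixed point iterations started from a stochastic matrix stay stochastic without renormalization, and their convergence is known; see Meini~\cite{Meini} and Bini, Latouche and Meini~\cite{BLM20}. For jumps bounded by $w$, one may also merge $w$ levels into one and use logarithmic or cyclic reduction~\cite{LR,BLM05}. These methods typically converge quadratically, but they invert matrices of order $rw$. The iteration studied here needs only convolutions and pivots of order $r$.

Our contributions are the following.
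\begin{description}
\item[1.] For general block-partitioned chains (Sections~\ref{sec:global} and~\ref{sec:entropy}):
\begin{description}
\item[(a)] Recurrence is necessary and sufficient for convergence in Ces\`aro mean, from any start (Theorem~\ref{thm:cesaro}). Ordinary convergence can fail (Proposition~\ref{prop:counter}).
\item[(b)] For a recurrent chain, a relative entropy never increases (Theorem~\ref{thm:entropy}). Whenever it is finite, the iteration converges in the ordinary sense (Theorem~\ref{thm:conv}).
\end{description}
\item[2.] For chains of $GI/G/1$ type with an irreducible phase process and nonpositive drift (Sections~\ref{sec:rates} and~\ref{sec:appl}):
\begin{description}
\item[(c)] With bounded jumps, convergence is geometric, uniformly up to and including zero drift (Theorem~\ref{thm:bounded}).
\item[(d)] For blocks within a factor $K$ of a log-concave law, the rate depends on $K$ alone, and not on the law, its width or the drift (Theorem~\ref{thm:lc}). In particular, a single rate serves all stable discrete $GI/G/1$ queues with log-concave service and interarrival times (Corollary~\ref{cor:queue}).
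\item[(e)] The iteration yields approximated censored matrices without any skip-free property (Theorem~\ref{thm:racm}).
\end{description}
\end{description}

Relative entropy is a familiar Lyapunov function for alternating minimization; see Csisz\'ar and Tusn\'ady~\cite{CT}. The new observation is that it also fits state reduction, because the GTH rule cancels the one term of uncertain sign (Remark~\ref{rem:why}).

Section~\ref{sec:def} defines the iteration. The results follow in the order listed above, and Section~\ref{sec:final} states what remains open.

\section{$RG$-factorization and the GTH iteration}\label{sec:def}

A state is a pair $x=(i,a)$ with level $|x|=i$ and phase $a\in\{1,\dots,r\}$. We write $X_{xy}$ for an entry of a matrix $X$, $X_{x,:}$ for a row, and $X_{i,j}$ for a block. Two settings are treated together.
\begin{description}
\item[(H)] The levels are $0,1,2,\dots$, and $P$ is irreducible and stochastic.
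\item[(Z)] The levels are all the integers, and $P_{i,j}=A_{j-i}$, where $\sum_kA_k$ is irreducible and stochastic with stationary vector $\alpha$. All matrices are then block Toeplitz, and $X_k$ means $X_{0,k}$.
\end{description}
Setting (Z) describes the repeating rows of a chain of $GI/G/1$ type. In setting (H), pivots and downward measures are defined only for levels $k\ge1$.

Call a path from $x$ to $y$ \emph{admissible} if it has at least one step, has positive probability, and all its intermediate states lie above level $\max(|x|,|y|)$. Let $W_{xy}$ be the total probability of these paths. Thus $W_{i,j}$ is the $(i,j)$ block of the chain censored to the levels up to $\max(i,j)$. With $\Phi_k=W_{k,k}$, the $R$- and $G$-measures are
\[
R_{i,k}=W_{i,k}(I-\Phi_k)^{-1}\quad(i<k),\qquad G_{k,j}=(I-\Phi_k)^{-1}W_{k,j}\quad(j<k),
\]
and $I-P=(I-R)(I-\Phi)(I-G)$. The row $G_{x,:}$ is the distribution of the first state visited below level $|x|$.

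We call $P$ \emph{descending} if all these rows sum to one. In (H) this is equivalent to recurrence. In (Z) it holds when $P$ is irreducible and the drift $\sum_kk\,\alpha A_k\one$ exists and is nonpositive \cite[Chapter~XI]{Asm}. For a descending chain,
\begin{equation}\label{eq:Wstoch}
\sum_{|y|\le|x|}W_{xy}=1\qquad\text{for every }x.
\end{equation}
We then fix a positive invariant measure $\pi$ of $P$, taking $\pi_{(i,a)}=\alpha_a$ in (Z).

\begin{definition}[GTH iteration]
Let $X\ge0$ have finite row sums. One \emph{sweep} replaces $X$ by $X^+$, where
\begin{align}
M_k&=\operatorname{diag}\Bigl(\sum_{j\le k}X_{k,j}\one\Bigr)-X_{k,k},\qquad \Gamma_{k,j}=M_k^{-1}X_{k,j}\quad(j<k),\label{eq:pivot}\\
X^+_{i,j}&=P_{i,j}+\sum_{k>\max(i,j)}X_{i,k}\Gamma_{k,j}.\label{eq:sweep}
\end{align}
The successive iterates are $X^0,X^1,\dots$, with associated matrices $\Gamma^0,\Gamma^1,\dots$. The \emph{standard start} is $X^0=P$.
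\end{definition}

The diagonal of $X_{k,k}$ cancels in $M_k$. So $M_k$ is the GTH pivot, and no subtraction is needed to form or invert it. It may be singular in early sweeps, so we make \eqref{eq:pivot} precise. Put
\[
d_x=\sum_{|y|\le|x|}X_{xy},\qquad \bar X_{xy}=X_{xy}/d_x\quad(|y|\le|x|),
\]
with $0/0=0$, and define $\Gamma_{k,j}=\sum_{n\ge0}(\bar X_{k,k})^n\bar X_{k,j}$. The rows of $\Gamma$ are exit distributions from a level, so their sums are at most one.

A \emph{route} from $x$ to $y$ is a sequence $\omega=(x,z_0,\dots,z_n,y)$ with $n\ge0$ and $|z_0|=\dots=|z_n|>\max(|x|,|y|)$. In terms of routes, a sweep reads
\begin{equation}\label{eq:routes}
X^+_{xy}=P_{xy}+\sum_{\omega:x\to y}X_\omega,\qquad X_\omega=X_{xz_0}\bar X_{z_0z_1}\cdots\bar X_{z_ny}.
\end{equation}

\begin{lemma}\label{lem:basic}
\textbf{(i)} $W$ is the smallest matrix $Y$, with entries in $[0,\infty]$, such that
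\[
Y_{xy}\ge P_{xy}+\sum_{\omega:x\to y}Y_{xz_0}Y_{z_0z_1}\cdots Y_{z_ny}\qquad\text{for all }x,y,
\]
and it satisfies this with equality. If $P$ is descending, then $W^+=W$.

\textbf{(ii)} With $m_x^t=\sum_{|y|>|x|}X^t_{xy}$, we have $m_x^{t+1}+d_x^{t+1}\le1+m_x^t$.

\textbf{(iii)} If an admissible path of length $n$ joins $x$ to $y$, then $X^t_{xy}>0$ for $t\ge n$. For the standard start, $X^t_{xy}=0$ whenever $W_{xy}=0$.

\textbf{(iv)} If $P$ is descending, then $\sum_{i<k}\pi_iW_{i,k}(I-\Phi_k)^{-1}\le\pi_k$.
\end{lemma}

\begin{proof}
Cut an admissible path of length at least two at its intermediate states of lowest level. This gives a route, together with a shorter admissible path for each step of the route, and the correspondence is a bijection. The equality in (i) follows. Induction on the length gives the minimality in (i) and the first claim in (iii). The identity $W^+=W$ uses \eqref{eq:Wstoch}, and the second claim in (iii) follows by induction on $t$. For (ii), sum \eqref{eq:sweep} over a row.

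For (iv), reverse the paths. The number $\sum_{|x|\le|z|}\pi_xW_{xz}/\pi_z$ is the probability that the time-reversed chain, started at $z$, visits a level at most $|z|$ at some positive time. Hence $\sum_{i<k}\pi_iW_{i,k}\le\pi_k(I-\Phi_k)$. Multiply by $(I-\Phi_k)^{-1}\ge0$.
\end{proof}

\begin{remark}\label{rem:slow}
Using the pivot $I-X_{k,k}$ in place of $M_k$ gives the classical monotone iteration. For the scalar walk with $A_{-1}=A_0=A_1=1/3$, it produces $\Gamma^{t+1}_{-1}=1/(2-\Gamma^t_{-1})$ with $\Gamma^0_{-1}=1/2$. Its error is therefore $1/(t+2)$. The GTH iteration cannot be compared with the monotone one term by term, because $d_x^t$ can exceed one.
\end{remark}

\section{Convergence for recurrent chains}\label{sec:global}

Although $d_x^t$ can be large, Lemma~\ref{lem:basic}(ii) shows that its long-run average is at most one. This is enough to restore a comparison with $W$, provided that we compare geometric means.

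\begin{theorem}[Convergence in Ces\`aro mean]\label{thm:cesaro}
Let $X^0\ge0$ have finite row sums. If $P$ is descending, then for every row $x$ of $G$,
\begin{equation}\label{eq:cesaro}
\lim_{T\to\infty}\frac1T\sum_{t<T}\|\Gamma^t_{x,:}-G_{x,:}\|_1=0.
\end{equation}
In setting (H), if $P$ is transient, then \eqref{eq:cesaro} fails for some $x$.
\end{theorem}

\begin{proof}
For a nonnegative sequence $f^t$ that is positive for all $t\ge S$, let
\[
\langle f\rangle=\liminf_{T\to\infty}\Bigl(\prod_{t=S}^{S+T-1}f^t\Bigr)^{1/T}.
\]
This does not depend on the choice of $S$. Put $\langle f\rangle=0$ if there is no such $S$. The functional is monotone and shift invariant. It satisfies $\langle fg\rangle\ge\langle f\rangle\langle g\rangle$, with $0\cdot\infty=0$. Since geometric means are superadditive, it also satisfies $\langle\sum_nf_n\rangle\ge\sum_n\langle f_n\rangle$.

By \eqref{eq:Wstoch} and Lemma~\ref{lem:basic}(iii), $d^t_x$ is eventually positive. By Lemma~\ref{lem:basic}(ii), $\sum_{t=1}^Td_x^t\le T+m_x^0$. The inequality of arithmetic and geometric means gives $\langle1/d_x\rangle\ge1$, and hence $\langle\bar X_{xy}\rangle\ge\langle X_{xy}\rangle$.

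Applying $\langle\cdot\rangle$ to \eqref{eq:routes} now shows that $Y_{xy}=\langle X_{xy}\rangle$ satisfies the inequality in Lemma~\ref{lem:basic}(i). Therefore $Y\ge W$, and the series defining $\Gamma$ gives $\langle\Gamma_{xy}\rangle\ge G_{xy}$. By the same inequality of means and Fatou's lemma,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_y\sqrt{\Gamma^t_{xy}G_{xy}}\ \ge\ \sum_yG_{xy}=1.
\]
For nonnegative vectors $p,q$ of mass at most one, the Cauchy--Schwarz inequality gives $\|p-q\|_1^2\le8(1-\sum_y\sqrt{p_yq_y})$. This proves \eqref{eq:cesaro}.

If $P$ is transient, some row $G_{x,:}$ has sum less than one. By irreducibility and Lemma~\ref{lem:basic}(iii), for large $t$ the matrix $\bar X^t$ allows an exit from level $|x|$ starting in any phase. Then $\Gamma^t_{x,:}$ has sum one, and \eqref{eq:cesaro} fails.
\end{proof}

\begin{proposition}[Averaging is needed]\label{prop:counter}
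There is an irreducible recurrent chain with $r=1$ for which the standard start gives $\liminf_t\Gamma^t_{2,1}=0$, although $G_{2,1}=1/2$.
\end{proposition}

\begin{proof}
Put $P_{0,2}=P_{1,0}=1$ and $P_{2,1}=1/2$. Divide the states above $2$ into consecutive groups, indexed by $n\ge1$. Group $n$ consists of states $y_1<\dots<y_l<z_1<\dots<z_l$, where $l=4^n$. With $y_0=z_0=0$, set
\[
P_{2,y_l}=2^{-n-1},\qquad P_{y_j,y_{j-1}}=P_{y_j,z_l}=\tfrac12,\qquad P_{z_j,z_{j-1}}=1.
\]
The chain is irreducible, and every visit to a group ends at $0$. So the chain is recurrent and $G_{2,1}=1/2$.

In row $y_j$ of $X^t$, the mass placed at $z_l$ advances one state per sweep and first reaches $0$ at $t=l$. Thus $\Gamma^t_{y_j,y_{j-1}}=1$ for $t<l$, while $\Gamma^l_{y_j,0}\ge1/2$. It follows that $X^l_{2,y_j}=2^{-n-1}$ for $1\le j\le l$, and so $X^{l+1}_{2,0}\ge2^{n-2}$. Since $X^t_{2,1}=1/2$ for all $t$, we get $\Gamma^{l+1}_{2,1}\le2^{1-n}$.
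\end{proof}

\section{Relative entropy}\label{sec:entropy}

From now on $P$ is descending. For $a,b\ge0$ let
\[
h(a,b)=a\log(a/b)-a+b\ \ge0,
\]
with $h(0,b)=b$, and $h(a,0)=\infty$ for $a>0$. For positive arguments, $h(a,b)=a\,\phi(\log(b/a))$, where $\phi(s)=e^s-1-s$. Two identities follow by expanding the logarithms. If $a=\sum a_i$ and $b=\sum b_i$ are positive and finite, then
\begin{equation}\label{eq:logsum}
\sum_ih(a_i,b_i)=h(a,b)+\sum_ih(a_i,b_ia/b).
\end{equation}
In particular $h$ is subadditive, which is also clear when $a$ or $b$ vanishes. If $p$ and $q$ are probability vectors, then
\begin{equation}\label{eq:chain}
\sum_ih(ap_i,bq_i)=h(a,b)+a\sum_ih(p_i,q_i).
\end{equation}

Let $\sum^*$ denote a sum over all states in setting (H), and over one level in setting (Z). Define
\[
D(X)=\ssum_x\pi_x\sum_yh(W_{xy},X_{xy}),\qquad
E(X)=\ssum_x\pi_x\sum_y\sum_{\omega:x\to y}h(W_\omega,X_\omega),
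\]
and write $D_t=D(X^t)$.

\begin{theorem}[Entropy inequality]\label{thm:entropy}
If $D(X)<\infty$, then every row of $\Gamma$ sums to one, and
\begin{equation}\label{eq:entropy}
D(X^+)\ \le\ E(X)\ \le\ D(X)-\ssum_x\pi_x\,h(1,d_x).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:routes}, the identity $W^+=W$ and subadditivity, since $h(P_{xy},P_{xy})=0$. For the second, put
\[
e_x^+=\sum_{|y|>|x|}h(W_{xy},X_{xy}),\qquad e_x=\sum_{|y|\le|x|}h(W_{xy},\bar X_{xy}).
\]
By \eqref{eq:Wstoch} and \eqref{eq:chain},
\begin{equation}\label{eq:split}
D(X)=\ssum_x\pi_x\bigl(e_x^++e_x+h(1,d_x)\bigr).
\end{equation}

Fix a state $z$ of level $k$. Run two Markov chains from $z$ until they drop below level $k$. One uses the transition probabilities $W_{xy}$ and the other uses $\bar X_{xy}$, where $|y|\le|x|=k$. The first chain exits almost surely. So does the second, because the level is finite and $X$ is positive wherever $W$ is. Hence $\Gamma_{z,:}$ has sum one.

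Let $g_z$ be the relative entropy of the first path law with respect to the second. By the chain rule, it is the expected sum of the one-step relative entropies along the first chain. In block notation,
\begin{equation}\label{eq:g}
g_k=(I-\Phi_k)^{-1}e_k.
\end{equation}
By \eqref{eq:chain}, the routes that begin with $(x,z)$ contribute $h(W_{xz},X_{xz})+W_{xz}g_z$ to row $x$ of $E(X)$. Therefore
\[
E(X)=\ssum_x\pi_xe_x^++\ssum_z\Bigl(\sum_{|x|<|z|}\pi_xW_{xz}\Bigr)g_z,
\]
where in (Z) the exchange of sums uses translation invariance. By \eqref{eq:g} and Lemma~\ref{lem:basic}(iv), the last sum is at most $\sum_z^*\pi_ze_z$. Comparison with \eqref{eq:split} completes the proof.
\end{proof}

\begin{remark}\label{rem:why}
If $q$ in \eqref{eq:chain} were not normalized, the right side would contain the extra term $(b-a)(\sum_iq_i-1)$, which can have either sign. The GTH rule makes this term vanish.
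\end{remark}

We next show that a small decrease of $D$ forces a small error. When $W_{xy}>0$, put $\ell^t_{xy}=\log(X^t_{xy}/W_{xy})$.

\begin{lemma}\label{lem:diss}
Suppose that $D_{t_0}\le B<\infty$, and fix an admissible path of length $n$ from $x$ to $y$. Then
\[
|\ell^t_{xy}|\le C\sqrt{D_{t-n}-D_t}\qquad(t\ge t_0+n).
\]
The constant $C$ depends only on $B$, on $n$, and on positive lower bounds for $\pi$ and for the transition probabilities along the path.
\end{lemma}

\begin{proof}
For $t\ge t_0$ let $\Delta_t=D_t-D_{t+1}\le B$. Keep the remainder in \eqref{eq:logsum} when deriving the first inequality of \eqref{eq:entropy}. Every term of this remainder, and every term subtracted on the right of \eqref{eq:entropy}, is at most $\Delta_t$. Thus, for every state $z$ and every route $\omega:x\to y$ with $W_\omega>0$, each of the numbers
\begin{equation}\label{eq:three}
\pi_z\,\phi(\log d_z^t),\qquad \pi_xP_{xy}\,\phi(-\ell^{t+1}_{xy}),\qquad
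\pi_xW_\omega\,\phi\Bigl(\log\frac{X^t_\omega}{W_\omega}-\ell^{t+1}_{xy}\Bigr)
\end{equation}
is at most $\Delta_t$. On any set where $\phi$ is bounded, $\phi(s)\ge cs^2$ for some $c>0$. So each argument of $\phi$ in \eqref{eq:three} that carries a positive coefficient is $O(\sqrt{\Delta_t})$.

For $n=1$ the second number in \eqref{eq:three} gives the claim. For $n>1$, cut the path as in Lemma~\ref{lem:basic}. The resulting route $\omega$ has $W_\omega$ at least the probability of the path. Moreover, $\log(X^t_\omega/W_\omega)$ is a sum of at most $n$ terms $\ell^t$, belonging to shorter subpaths, and at most $n$ terms $-\log d^t_z$. The first and third numbers in \eqref{eq:three} now complete an induction on $n$.
\end{proof}

\begin{theorem}[Convergence under finite entropy]\label{thm:conv}
If $D_{t_0}<\infty$ for some $t_0$, then $X^t_{xy}\to W_{xy}$ whenever $W_{xy}>0$, and $\|\Gamma^t_{x,:}-G_{x,:}\|_1\to0$ for every row $x$ of $G$.
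\end{theorem}

\begin{proof}
The sequence $D_t$ is eventually finite and nonincreasing, so it converges. Lemma~\ref{lem:diss} gives the first claim, and \eqref{eq:three} gives $d^t_z\to1$. By Fatou's lemma, $\liminf_t\Gamma^t_{xy}\ge G_{xy}$. Both rows have sum one for $t\ge t_0$, so their $\ell_1$ distance is $2\sum_y(G_{xy}-\Gamma^t_{xy})_+$, which tends to zero by dominated convergence.
\end{proof}

A start with finite entropy can be written down without knowing $W$. Let $\mu_x=\sum_yP_{xy}(|y|-|x|)_+$.

\begin{corollary}\label{cor:start}
We have $D_0<\infty$ in each of the following cases.

\textbf{(i)} In (Z), $\sum_k|k|A_k$ is finite, and every entry of $X^0_k$ equals $c_k=\sum_{|l|\ge|k|}\one^\top A_l\one$.

\textbf{(ii)} In (H), $\sum_x\pi_x(\mu_x+\log(2+|x|))<\infty$, and $X^0_{xy}$ equals $\sum_{|z|\ge|y|}P_{xz}$ for $|y|>|x|$ and $1/(r|x|+r)$ otherwise.
\end{corollary}

\begin{proof}
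For $|y|\ge|x|$, the entry $W_{xy}$ is the probability of an event on which the first jump reaches level $|y|$ or higher. Hence $W_{xy}\le\sum_{|z|\ge|y|}P_{xz}$.

In case (i), this bound and its time reversal give $W_k(a,b)\le c_k/\min_j\alpha_j$ for all $k$. So $h(W_k(a,b),c_k)=O(c_k)$, and $\sum_kc_k<\infty$.

In case (ii), $h(a,b)\le b$ for $a\le b$, so the upper part of row $x$ contributes at most $r\mu_x$. The rest of the row is a relative entropy with respect to a uniform law, which is at most $\log(r|x|+r)$.
\end{proof}

\section{Rates for Markov chains of $GI/G/1$ type}\label{sec:rates}

This section uses setting (Z) and the standard start. All levels have the same pivot $M^t$, and we put $R^t_i=X^t_i(M^t)^{-1}$ for $i\ge1$. For $k\ge0$, a sweep is
\begin{equation}\label{eq:toep}
X^{t+1}_k=A_k+\sum_{i\ge1}X^t_{k+i}\Gamma^t_{-i},\qquad
X^{t+1}_{-k}=A_{-k}+\sum_{i\ge1}R^t_iX^t_{-k-i},
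\end{equation}
where the second form applies when $M^t$ is invertible. We measure the error entrywise, by
\[
\eps_t=\sup\{|\ell^t_{xy}|:W_{xy}>0\}.
\]

We use the following perturbation result \cite{AXY}; see also \cite[Section~2.2]{INP}. Suppose that two nonsingular $M$-matrices of order $r$ have nonnegative row sums, and that their off-diagonal entries and row sums agree within factors $e^{\pm\eps}$. Then their inverses agree entrywise within factors $e^{\pm(2r-1)\eps}$. Consequently, when $\eps_t<\infty$,
\begin{equation}\label{eq:pert}
\Gamma^t\text{ and }R^t\text{ agree entrywise with }G\text{ and }R\text{ within factors }e^{\pm2r\eps_t}.
\end{equation}

\subsection{Bounded jumps}

\begin{theorem}[A rate that is uniform in the drift]\label{thm:bounded}
Suppose that $P$ is descending, that $A_k=0$ for $|k|>w$, and that every nonzero entry of the blocks is at least $p>0$. Then $\eps_t\le C\gamma^t$ for $t\ge t_0$, where $C$, $t_0$ and $\gamma<1$ depend only on $r$, $w$ and $p$.
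\end{theorem}

\begin{proof}
All constants here depend only on $r,w,p$. The first or last jump of an admissible path shows that $W_k=0$ for $|k|>w$. The blocks have only finitely many possible zero patterns. Hence there is $L$ such that every pair with $W_{xy}>0$ is joined by an admissible path of length at most $L$. Also $\alpha_a\ge p^r/r$ for all $a$.

By Lemma~\ref{lem:basic}(ii), the row sums of $X^t$ are at most $t+1$. In the induction proving Lemma~\ref{lem:basic}(iii), each intermediate state causes one division by some $d_z$. Therefore $X^L_{xy}\ge(p/(L+1))^L$ whenever $W_{xy}>0$. Since $W_{xy}\le1$, it follows that $D_L$ is bounded by a constant.

For $t\ge2L$, Lemma~\ref{lem:diss} gives $\eps_t^2\le C_1(D_{t-L}-D_t)$. In particular $\eps_t$ is bounded. Since $X^t$ vanishes wherever $W$ does, $D_t\le C_2\eps_t^2$. Thus
\[
D_t\le\frac{C_1C_2}{1+C_1C_2}\,D_{t-L},\qquad \eps_t^2\le C_1D_{t-L},
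\]
and the theorem follows.
\end{proof}

\subsection{Log-concave jumps}

The constants just obtained depend on the width $w$. We now remove that dependence for a broad class of jump laws. A probability sequence $(u_k)_{k\in\mathbb Z}$ is \emph{log-concave} if its support is an interval and $u_k^2\ge u_{k-1}u_{k+1}$. Let $J$ be the $r\times r$ matrix with all entries $1/r$.

\begin{theorem}[A universal rate]\label{thm:lc}
Let $u$ be log-concave with $u_{-1},u_1>0$, and let $K\ge1$. Suppose that
\[
K^{-1}u_kJ\le A_k\le Ku_kJ\quad\text{for all }k,\qquad\text{and}\qquad\sum_kk\,\alpha A_k\one\le0.
\]
Then $\eps_t\le Cr^2\gamma^t$ for all $t\ge0$, where $C$ and $\gamma<1$ depend only on $K$. In particular, for scalar log-concave walks ($r=K=1$) they are absolute constants.
\end{theorem}

The plan is to show that the exact term $A_k$ supplies a fixed fraction of both $W_k$ and $X^t_k$. This makes the entropy inequality a strict contraction.

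For the rest of the section, $\lesssim$ and $\asymp$ hide positive constants depending only on $K$. Put
\[
\sigma_\pm=\sum_{i\ge1}u_{\pm i},\qquad v_i=u_{-i}/\sigma_-\quad(i\ge1),\qquad m=\sum_{i\ge1}iv_i.
\]
The drift condition implies
\begin{equation}\label{eq:drift}
\sum_{j\ge1}ju_j\le K^2\sum_{j\ge1}ju_{-j}=K^2\sigma_-m.
\end{equation}
Log-concavity implies
\begin{equation}\label{eq:submult}
u_0u_{k+i}\le u_ku_i\qquad\text{whenever }ki\ge0.
\end{equation}

\begin{lemma}\label{lem:lc}
We have $\sigma_+\lesssim\sigma_-$. Moreover, there is a nonincreasing sequence $(F_k)_{k\ge0}$ with
\[
u_k\le F_k\lesssim u_k,\qquad \sum_{i\ge1}v_iF_{k+i}\le F_k-u_k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $f_k:=\sup_{l\ge k}u_l\le eK^2u_k$ for $k\ge0$.}
By unimodality, it suffices to bound $Q=u_n/u_0$ when $n>0$ is a mode and $Q>1$. Let $q=Q^{1/n}$. Log-concavity gives $u_j\ge u_0q^j$ for $0\le j\le n$, and $u_{-j}\le u_0q^{-j}$ for $j\ge0$. So \eqref{eq:drift} yields
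\[
\frac{q\,[1+Q(n(q-1)-1)]}{(q-1)^2}=\sum_{j=1}^njq^j\le K^2\sum_{j\ge1}jq^{-j}=\frac{K^2q}{(q-1)^2}.
\]
Since $n(q-1)\ge\log Q$, we obtain $1+Q(\log Q-1)\le K^2$. This forces $Q\le eK^2$.

\emph{Step 2: $\sigma_+\lesssim u_0m$.}
A nonnegative sequence $c_1,c_2,\dots$ with sum $\Sigma$ and upper bound $b$ satisfies $\sum_jjc_j\ge\Sigma^2/(2b)$. Suppose first that $u_{-j}\le2u_0$ for all $j\ge1$. This inequality then gives $\sigma_-\le4u_0m$. Together with Step~1 and \eqref{eq:drift}, it also gives
\[
\frac{\sigma_+^2}{2eK^2u_0}\le K^2\sigma_-m\le4K^2u_0m^2,
\]
as required. Otherwise there is a mode $-n<0$ with $u_{-n}>2u_0$. Then $u_j\le u_02^{-j/n}$ for $j\ge0$, so $\sigma_+\le2nu_0$. Also $m\ge n/2$, because $v$ is nondecreasing on $\{1,\dots,n\}$.

\emph{Step 3: $\sigma_+\lesssim\sigma_-$.}
Let $Y$ have law $v$. A log-concave law has a nondecreasing hazard rate, so
\begin{equation}\label{eq:nbu}
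\Pr(Y>i+j)\le\Pr(Y>i)\Pr(Y>j)\qquad(i,j\ge0).
\end{equation}
Hence $m\le1/v_1$. If $u_{-1}\ge u_0/2$, Step~2 gives $\sigma_+\lesssim u_{-1}/v_1=\sigma_-$. If not, then $v_{i+1}\le v_i/2$ for all $i$. In that case $m\le2$, and \eqref{eq:drift} gives the claim.

\emph{Step 4: construction of $F$.}
Let $\rho_i$ be the probability that a renewal process with step law $v$, started at $0$, visits $i$. By \eqref{eq:nbu}, its mean overshoot above any level is at most $m$. Wald's identity then gives the classical bound $\sum_{i\le n}\rho_i\le1+n/m$; compare \cite{BP}.

Put $F_k=\sum_{i\ge0}\rho_if_{k+i}$. This sequence is nonincreasing, and $F_k=f_k+\sum_iv_iF_{k+i}$ with $f_k\ge u_k$. Summation by parts, Step~1, \eqref{eq:submult} and Step~2 give
\[
F_k\le f_k+\frac1m\sum_{i\ge1}f_{k+i}\lesssim u_k\Bigl(1+\frac{\sigma_+}{u_0m}\Bigr)\lesssim u_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:apriori}
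For all $k$ and $t$, we have $A_k\le W_k\lesssim A_k$ and $A_k\le X^t_k\lesssim A_k$. Moreover, $D_0\lesssim\sigma_-$.
\end{lemma}

\begin{proof}
The lower bounds are clear. They imply that every $M^t$ is invertible and that the rows of $\Gamma^t$ sum to one.

Call a nonnegative matrix \emph{flat} if any two entries in a common row or column are within a factor $K^2$. Sums and products of flat matrices are flat, and so is $BNB'$ when $B,B'$ are flat and $N\ge0$. Thus all $A_k$, $W_k$ and $X^t_k$ are flat. A flat matrix $B$ satisfies $B\asymp|B|J$, where $|B|$ is its average row sum. Since $\Gamma^t_{-i}=(M^t)^{-1}X^t_{-i}$ and $\sum_i\Gamma^t_{-i}$ is stochastic,
\begin{equation}\label{eq:Gflat}
\Gamma^t_{-i}\asymp\frac{|X^t_{-i}|}{s_t}\,J,\qquad s_t=\sum_{l\ge1}|X^t_{-l}|.
\end{equation}

\emph{Step 1: if $s_t\lesssim\sigma_-$ for all $t$, then $X^t_k\lesssim A_k$.}
Let $\nu^0$ be the uniform probability vector, and let $\nu^{t+1}=\nu^t\sum_i\Gamma^t_{-i}$. By \eqref{eq:Gflat}, $\nu^t_b\asymp1/r$. For fixed $t$ and $b$, the numbers $\kappa_i=(\nu^t\Gamma^t_{-i})_b/\nu^{t+1}_b$ sum to one. They satisfy $\kappa_i\ge\theta v_i$, where $\theta>0$ depends only on $K$. Since $F$ is nonincreasing, Lemma~\ref{lem:lc} gives $\sum_i\kappa_iF_{k+i}\le F_k-\theta u_k$.

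Suppose that $X^t_k(a,b)\le C_0F_k\nu^t_b$ for all $k\ge0$ and all $a,b$. By \eqref{eq:toep},
\[
X^{t+1}_k(a,b)\le Ku_k/r+C_0\nu^{t+1}_b(F_k-\theta u_k)\le C_0F_k\nu^{t+1}_b,
\]
provided that $C_0$ is large enough in terms of $K$. The bound holds at $t=0$. Hence $X^t_k\lesssim A_k$ for all $t$ and all $k\ge0$.

For the negative side, the second equation in \eqref{eq:toep} shows by induction that
\[
X^t_{-k}=\sum_{i\ge0}B^t_iA_{-k-i}\qquad(k\ge0),
\]
with nonnegative matrices $B^t_i$ that do not depend on $k$. By \eqref{eq:submult}, $A_{-k-i}\le K^2(u_{-k}/u_0)A_{-i}$. Therefore $X^t_{-k}\le K^2(u_{-k}/u_0)X^t_0\lesssim A_{-k}$.

\emph{Step 2: $W_k\lesssim A_k$.}
An admissible path to a lower level must change level on its first step. So $\sum_{l\ge1}|W_{-l}|\le K(\sigma_++\sigma_-)\lesssim\sigma_-$. Relation \eqref{eq:Gflat} holds with $G,W$ in place of $\Gamma^t,X^t$. For $k\ge0$, the matrix $W_k$ is the increasing limit of the first recursion in \eqref{eq:toep} with $\Gamma^t$ replaced by $G$. Splitting off the last jump gives $W_{-k}=\sum_{i\ge0}B_iA_{-k-i}$ for $k\ge0$, with $B_i\ge0$. The argument of Step~1 therefore applies to $W$.

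\emph{Step 3: the hypothesis of Step 1 holds.}
For $a\ge b>0$ we have $h(a,b)\le(a-b)\log(a/b)$. Step~2 then gives $D_0\lesssim\sum_k|W_k-A_k|$. The terms with $k\ne0$ add up to $O(\sigma_++\sigma_-)$. The term with $k=0$ is at most $K\sigma_+$, since its paths begin with an upward jump. Hence $D_0\lesssim\sigma_-$.

By subadditivity and Theorem~\ref{thm:entropy},
\[
h\Bigl(\alpha\sum_{l\ge1}W_{-l}\one,\ \alpha\sum_{l\ge1}X^t_{-l}\one\Bigr)\le D_t\le D_0.
\]
Since $h(a,b)\ge b/2-a$, flatness gives $s_t\lesssim\sigma_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
By Lemma~\ref{lem:apriori}, there is $\delta\in(0,1)$, depending only on $K$, with $A_k\ge\delta W_k$ and $A_k\ge\delta X^t_k$ for all $k$ and $t$.

\emph{Step 1: contraction of the entropy.}
Let $p>0$, $a$ and $b$ be corresponding entries of $A_k$, $W_k$ and $X^{t+1}_k$. For $\xi$ between $a$ and $b$ we have $0\le\xi-p\le(1-\delta)\xi$. Hence
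\[
h(a,b)=\int_a^b\frac{\xi-a}{\xi}\,d\xi\le(1-\delta)\int_a^b\frac{\xi-a}{\xi-p}\,d\xi=(1-\delta)\,h(a-p,b-p).
\]
Here $a-p$ and $b-p$ are sums over routes. Subadditivity and Theorem~\ref{thm:entropy} give
\[
D_{t+1}\le(1-\delta)E(X^t)\le(1-\delta)D_t.
\]
So $D_t\lesssim\sigma_-\gamma_0^{2t}$, where $\gamma_0=\sqrt{1-\delta}$.

\emph{Step 2: errors in $\ell_1$.}
We have $\alpha_a\asymp1/r$. The matrix $\Phi=W_0$ is flat, and its row sums are at most $1-\sigma_-/K$. It follows that
\[
\alpha(I-\Phi)^{-1}=\alpha+\alpha(I-\Phi)^{-1}\Phi\lesssim\alpha/\sigma_-.
\]
By \eqref{eq:g} and \eqref{eq:split}, $\alpha g\lesssim D_t/\sigma_-\lesssim\gamma_0^{2t}$. The relative entropy of two exit distributions is at most that of the path laws. Pinsker's inequality and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:l1}
\frac1r\sum_{i\ge1}\sum_{a,b}|\Gamma^t_{-i}(a,b)-G_{-i}(a,b)|\lesssim\gamma_0^t.
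\end{equation}
Next, $h(a,b)\gtrsim(a-b)^2/a$ when $a\asymp b$. By Cauchy--Schwarz again, each entry of $\sum_{l\ge1}X^t_{-l}\one$ differs from that of $\sum_{l\ge1}W_{-l}\one$ by $O(\sqrt{\sigma_-rD_t})$. These vectors are the row sums of $M^t$ and $I-\Phi$. Their entries are of order $\sigma_-$, so they agree to relative error $O(\sqrt r\,\gamma_0^t)$.

\emph{Step 3: the blocks with $k\ge0$.}
Let $\eta_t\lesssim1$ be the supremum of the entrywise relative errors of these blocks. By \eqref{eq:toep},
\[
X^{t+1}_k-W_k=\sum_i(X^t_{k+i}-W_{k+i})G_{-i}+\sum_iX^t_{k+i}(\Gamma^t_{-i}-G_{-i}).
\]
The first sum is bounded in absolute value by $\eta_t(W_k-A_k)\le(1-\delta)\eta_tW_k$. In the second, $X^t_{k+i}\lesssim F_kJ\lesssim u_kJ$, so its entries are $O(u_k\gamma_0^t)$ by \eqref{eq:l1}. The entries of $W_k$ are of order $u_k/r$. Thus $\eta_{t+1}\le(1-\delta)\eta_t+O(r\gamma_0^t)$. Since $1-\delta<\gamma_0$, we get $\eta_t\lesssim r\gamma_0^t$.

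\emph{Step 4: the blocks with $k<0$.}
Let $\eta'_t\lesssim1$ be the supremum of their entrywise relative errors. Suppose that $r^2\gamma_0^t\le1$. By Steps 2 and 3 and the perturbation result for $M$-matrices, $R^t_i$ has entrywise relative error $O(r^2\gamma_0^t)$. For $k\ge1$,
\[
X^{t+1}_{-k}-W_{-k}=\sum_iR_i(X^t_{-k-i}-W_{-k-i})+\sum_i(R^t_i-R_i)X^t_{-k-i}.
\]
Since $\sum_iR_iW_{-k-i}=W_{-k}-A_{-k}$ and $X^t\lesssim W$, we obtain $\eta'_{t+1}\le(1-\delta)\eta'_t+O(r^2\gamma_0^t)$. When $r^2\gamma_0^t>1$, this inequality is trivial. Hence $\eta'_t\lesssim r^2\gamma_0^t$.

Finally, $X^t\asymp W$, so $\eps_t\lesssim\max(\eta_t,\eta'_t)$. The theorem holds with $\gamma=\gamma_0$.
\end{proof}

\section{Approximated censored matrices and a queueing example}\label{sec:appl}

Let $P$ be a recurrent chain in setting (H), and let $L_{\le N}$ be the set of states of level at most $N$. Write $T_N$ for the north-west corner of $P$ on $L_{\le N}$, and $U_N$ for the transitions from $L_{\le N}$ to its complement.

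Suppose that the rows of $\Gamma^t$ sum to one. For $|z|>N$, let $H^t_{z,:}$ be the distribution of the first state in $L_{\le N}$ reached from $z$ by steps of $\Gamma^t$. At most $|z|-N$ steps are needed. Define
\[
\widetilde P^{(N;t)}=T_N+U_NH^t.
\]
This is a stochastic augmentation of $T_N$. With $G$ in place of $\Gamma^t$, the same formula gives the censored matrix $P^{(N)}$. Below, $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{theorem}[Approximated censored matrices]\label{thm:racm}
\textbf{(i)} If $D_{t_0}<\infty$ for some $t_0$, then $\widetilde P^{(N;t)}\to P^{(N)}$ for every $N$.

\textbf{(ii)} Let $P$ be positive recurrent with stationary distribution $\pi$, and let $\mu=\sup_x\mu_x<\infty$. Suppose that $P_{i,j}=A_{j-i}$ for $i,j\ge1$, with blocks as in (Z), and that $P_{i,0}=\sum_{k\le-i}A_k$ for $i>N$. Take $\Gamma^t$ from Section~\ref{sec:rates}, merging all levels $\le0$ into level $0$. If $\eps_t<\infty$, then
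\[
\|\widetilde P^{(N;t)}-P^{(N)}\|_\infty\le\mu\,(e^{2r\eps_t}-1).
\]
Every stationary vector $\widetilde\pi$ of $\widetilde P^{(N;t)}$, extended by zero, satisfies
\[
\|\widetilde\pi-\pi\|_1\le2\sum_{|x|>N}\pi_x+\|Z_N\|_\infty\,\mu\,(e^{2r\eps_t}-1),
\]
where $Z_N=(I-P^{(N)}+\one\pi^{(N)})^{-1}$ and $\pi^{(N)}$ is the stationary vector of $P^{(N)}$.
\end{theorem}

\begin{proof}
Each row of $H^t$ is a polynomial in finitely many entries of $\Gamma^t$. So (i) follows from Theorem~\ref{thm:conv} and dominated convergence.

In (ii), above level $N$ the chain moves as the walk in (Z) with its nonpositive levels merged. In particular that walk is descending. By \eqref{eq:pert}, corresponding rows of $\Gamma^t$ and $G$ differ by at most $e^{2r\eps_t}-1$ in $\ell_1$. Replace the steps one at a time. The error in $H^t_{z,:}$ is then at most $(|z|-N)(e^{2r\eps_t}-1)$, and averaging over a row of $U_N$ gives the first bound. The second follows from
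\[
\widetilde\pi-\pi^{(N)}=\widetilde\pi\,(\widetilde P^{(N;t)}-P^{(N)})Z_N,\qquad \|\pi^{(N)}-\pi\|_1=2\sum_{|x|>N}\pi_x.\qedhere
\]
\end{proof}

\begin{remark}
The boundary condition in (ii) holds for reflected walks. It also holds for any boundary when the downward jumps are at most $N$. The first term in the bound for $\widetilde\pi$ is the least error that any augmentation can have~\cite{ZL}. The matrix bound does not involve $N$, whereas $Z_N$ depends on both $N$ and $P$.
\end{remark}

For the model of Grassmann and Jain, no truncation of the levels is needed. Consider a $GI/G/1$ queue with independent, integer-valued, log-concave service and interarrival times. Deterministic, uniform, binomial, Poisson and geometric laws are examples. The law $u$ of a service time minus an interarrival time is again log-concave~\cite{KG}. Assume that its mean $-\beta$ is negative, and that $u_1>0$, since otherwise nobody waits in steady state. Run the iteration with $A_k=u_k$ from the standard start, and put
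\[
\pi^t_0=\frac{\beta}{\sum_{k\ge1}kX^t_{-k}},\qquad \pi^t_j=\sum_{i=0}^{j-1}\pi^t_iR^t_{j-i}\quad(j\ge1).
\]

\begin{corollary}[Log-concave queues]\label{cor:queue}
There are absolute constants $C$ and $\gamma<1$ such that the stationary waiting time distribution $\pi$ of every such queue satisfies
\[
|\log(\pi^t_j/\pi_j)|\le C(j+1)\gamma^t\qquad(j,t\ge0).
\]
\end{corollary}

\begin{proof}
Start the random walk at $0$. The time until it is next nonpositive is the return time of the waiting time chain to $0$, and so has mean $1/\pi_0$. Wald's identity gives $\beta/\pi_0=\sum_{k\ge1}kW_{-k}$. Also $\pi_j=\sum_{i<j}\pi_iR_{j-i}$ for $j\ge1$, which is the usual back substitution. By \eqref{eq:pert} and induction, $|\log(\pi^t_j/\pi_j)|\le(2j+1)\eps_t$. Apply Theorem~\ref{thm:lc} with $r=K=1$.
\end{proof}

Thus, given $\beta$, the first $N$ probabilities are obtained to relative error $\eps$ after $O(\log(2N/\eps))$ sweeps, however close the load is to one. If the jumps are bounded by $w$, a sweep takes $O(w^2)$ additions, multiplications and divisions of nonnegative numbers.

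\section{Concluding words}\label{sec:final}

The GTH rule was designed to control rounding errors. We have shown that it has a second effect: it gives the simultaneous form of state reduction a decreasing entropy. This allows the elimination equations to be solved without a last level. For bounded jumps, and for blocks comparable to a log-concave law, it also gives geometric rates that survive at zero drift.

Several questions remain. Our theorems concern the simultaneous sweep in exact arithmetic. They do not cover other orders of updating, rounding errors, or the cutting off of unbounded jump laws that an implementation requires. For heavy tails, Corollary~\ref{cor:start} gives convergence from a suitable start, but no rate. Finally, the constants produced by the proof of Theorem~\ref{thm:lc} have not been optimized, and we do not know the best universal rate for log-concave walks.

\end{document}
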